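# The Worst-Case Memory Cost of Lexinvariant Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexinvariant language model treats all relabelings of its vocabulary alike, so it must infer from context what its tokens mean. Huang et al. (2023) showed that such a model can converge to the true language as its context grows. We ask whether it can do so without keeping that context. Consider languages on $d$ tokens that a standard model predicts exactly with $s$ bits of state. Give the lexinvariant model $S$ bits, enough for $W=\lfloor S/\log_2 d\rfloor$ tokens, and put $H=\ln d!+s\ln 2$. We prove that the optimal worst-case excess log loss, averaged over $T$ tokens, is $(1+o(1))H/W$. The optimal $L_1$ error is $(1+o(1))\sqrt{2H/W}$. Both formulas hold as $d\to\infty$ with $H\ll W\ll T\le 2^{o(s)}$ and $S\le s\sqrt{d!}$. The optimum is attained by storing recent tokens verbatim, so in this range no other use of memory improves even the leading constant. The lower bound is unconditional and allows unlimited computation and full knowledge of the language.

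## 1 Introduction

A language model without a stable lexicon has to decipher its input while predicting it. Huang et al. [1] call a model *lexinvariant* if its probabilities are unchanged by every permutation of the vocabulary. For any language $p$, they show that the average $p'$ of all relabelings of $p$ has average $L_1$ error $\tilde O((d/T)^{1/4})$ over $T$ tokens. The standard mixture inequality $p'\ge p/d!$ improves this, in expectation, to KL error $(\ln d!)/T$ and $L_1$ error $\sqrt{2(\ln d!)/T}$.

These guarantees concern a model that consults its entire context, which looks wasteful. The model lacks only the cipher key, and the key takes $\log_2 d!$ bits. One might hope to refine an estimate of the key while discarding the text. Lexinvariance would then add about one key's worth of memory to a recurrent model, and the error would keep falling with $T$.

How far can the context be compressed? We find that in the worst case, over a wide range of parameters, it cannot be compressed at all. We construct a finite-state language on which every lexinvariant model with $S$ bits has error at least $(1-o(1))$ times the error guaranteed by storing $S/\log_2d$ recent tokens. Text beyond this window brings no further convergence, up to horizons subexponential in the state size of the language.

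This has two consequences within that range. First, the memory overhead of lexinvariance is multiplicative: a small excess loss $\Delta$ costs $(1+o(1))(s+\log_2d!)(\ln d)/\Delta$ bits. Second, at horizon $T=d^a$ with $a>1$, a language can need only $\log_2^2d$ bits of state and still force $\Omega(T\log d)$ bits on any lexinvariant model that comes within a constant factor of the KL guarantee of $p'$. The hard languages are synthetic, and we make no claim about natural text.

## 2 Lexinvariant Language Models with Bounded Memory

Let $\mathcal V$ be a vocabulary of size $d$. We write $\log$ for the base-2 logarithm and measure KL divergence in nats.

A *language with $s$ bits of state* has at most $2^s$ states, an initial state, a next-token distribution for each state, and a deterministic rule that updates the state from the emitted token. A standard model predicts it exactly by tracking the state.

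A *model with $S$ bits of memory* keeps $v_t\in\{0,1\}^S$. It computes $v_t$ from $(v_{t-1},x_t)$ and predicts $x_{t+1}$ from $v_t$. Both maps are arbitrary. They may depend on the language, on $t$, and on a random seed $E$ independent of the text. None of these counts toward memory.

The model is *lexinvariant* if, for every permutation $\pi$, the random functions
$$(x,x')\mapsto q_E(\pi x'\mid \pi x)\qquad\text{and}\qquad (x,x')\mapsto q_E(x'\mid x)$$
have the same law, where $x$ is a context and $x'$ a token. This covers deterministic lexinvariant models. It also covers a network run with one draw of the Gaussian embeddings of [1], provided its recurrent state or cache fits in $S$ bits.

We measure the expected errors
$$\mathrm{Err}_1(p,q)=\mathbb E\,\frac1T\sum_{t=1}^T\|p(\cdot\mid x_{<t})-q_E(\cdot\mid x_{<t})\|_1,$$
$$\mathrm{Err}_{\rm KL}(p,q)=\mathbb E\,\frac1T\sum_{t=1}^T \mathrm{KL}\big(p(\cdot\mid x_{<t})\,\|\,q_E(\cdot\mid x_{<t})\big).$$
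Let $\mathcal E_1$ and $\mathcal E_{\rm KL}$ be the corresponding values of $\sup_p\inf_q$. Here $p$ ranges over languages with $s$ bits of state, and $q$ over lexinvariant models with $S$ bits of memory.

### 2.1 Limits on Language Modeling Performance

For intuition, suppose the state of the language is a checksum of the text so far. A standard model updates one checksum. A lexinvariant model faces a different checksum for each candidate key. It can carry all of them, or keep the text and recompute them. If the text it can hold is too short to identify the key, it needs a short summary of which keys remain plausible. The theorem shows that a useful summary need not exist.

**Theorem 2.1.** *Let $W=\lfloor S/\log d\rfloor$ and $H=\ln d!+s\ln2$. Let $d\to\infty$, with $s,S,T$ depending on $d$ so that*
$$H=o(W),\qquad W=o(T),\qquad \log T=o(s),\qquad S\le s\sqrt{d!}.\tag{1}$$
*Then*
$$\mathcal E_{\rm KL}=(1+o(1))\frac HW,\qquad\qquad \mathcal E_1=(1+o(1))\sqrt{\frac{2H}{W}}.$$
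*Both upper bounds are attained by a deterministic model that stores only a suffix of the context.*

The first condition in (1) makes the error small, and the second says that the context does not fit in memory. The third bounds the horizon. The fourth keeps $S$ below the $s\cdot d!$ bits that would let the model track the state under every key.

Appendix A contains the full proof. We describe its two constructions here.

### 2.2 In-context Deciphering from a Window

Cut the text into consecutive windows of $W$ tokens. At the start of each window, clear the memory and place a uniform prior on the pair (key, current state). Within the window, store the tokens and predict by Bayes' rule. There are at most $e^H$ pairs, so each window costs at most $H$ nats. This model relearns the key in every window, yet it is asymptotically optimal in the worst case.

### 2.3 Constructing a Hard Language

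The language begins with a preamble that is too long to store. It copies one piece of the preamble into a register $u$, and which piece it copies depends on the key $\pi$. The model is left with a secret $\theta=(\pi,u)$ carrying almost $H$ nats.

The remaining text consists of blocks, each with a short header and a long random body $y$. The header hashes $\theta$ to a *share* $(e,w)$. The language computes a short *label*
$$\lambda=w\oplus\mathrm{Ext}(y,e),$$
where $\mathrm{Ext}$ is a randomness extractor. This label determines small biases in the next body.

We choose the lengths so that any $k$ shares are nearly independent, while $k$ bodies slightly exceed the memory. Fewer than $k$ blocks then look like pure noise. Correlations among $k$ blocks do not survive compression to $S$ bits, because the model does not know the seeds $e$. An expansion of the likelihood ratio shows that these two facts suffice to make each new label look uniform. The constant is sharp because a share is barely longer than its label, and a body token carries almost $\log d$ bits.

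## 3 Consequences

### 3.1 The Price of Convergence

Solving $\Delta=H/W$ for $S$ gives the memory formula in the introduction, within the range (1). The theorem also determines the memory needed to match the guarantees for $p'$.

**Corollary 3.1.** *Fix $a>1$, and let $T=\lceil d^a\rceil$ and $s=\lceil\log^2d\rceil$.*

1. *$\mathcal E_{\rm KL}=O((\ln d!)/T)$ requires $S=\Omega(T\log d)$.*
2. *The least $S$ for which $\mathcal E_1\le(d/T)^{1/4}$ is $(2+o(1))\sqrt{dT}\,\ln d\,\log d$.*

*Proof.* Here $H\sim d\ln d$, and both errors are nonincreasing in $S$. If $W=o(T)$ along a subsequence, enlarge $W$ to at least $\sqrt{HT}$. Then (1) holds and $H/W\gg H/T$, which proves the first claim. For the second, apply the theorem at $W\sim(1\pm\delta)\,2H\sqrt{T/d}$ and let $\delta\to0$. ∎

### 3.2 Hidden Markov Models

Sharan et al. [2] show that a window of $W$ tokens predicts any $N$-state hidden Markov model with average KL error at most $(\ln N)/W$. On large alphabets, our construction matches this against all predictors with the same number of bits.

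**Corollary 3.2.** *Under (1), there are hidden Markov models, not necessarily stationary, with $\ln N=(1+o(1))H$ and the following property. Every $S$-bit model has average KL error at least $(1-o(1))(\ln N)/W$ over the first $T$ tokens, relative to the predictor that sees the whole past.*

*Proof.* Take the randomly relabeled language of Appendix A, with hidden state (key, language state, token). Inequality (7) there does not assume lexinvariance. Letting $\delta\to0$ slowly and applying Pinsker's inequality, every $S$-bit model has excess log loss at least $(1-o(1))H/W$ over the predictor that knows the key. The predictor that sees only the whole past has excess at most $(\ln d!)/T=o(H/W)$. Subtract. ∎

## 4 Related Work

### 4.1 Lexinvariance and Short Memory

Huang et al. [1] introduced lexinvariant models and their interpretation as Bayesian deciphering, with no memory constraint. The closest earlier result to ours is that of Sharan, Kakade, Liang and Valiant [2], and our upper bound is a version of their window argument. They prove that the window length is optimal up to a constant among predictors that use only recent tokens. Our lower bound allows arbitrary summaries of the past, identifies the constant, and holds when the only unknown is a relabeling of the vocabulary.

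### 4.2 Memory–Sample Trade-offs

Raz [3] proved that learning parities takes quadratic memory or exponentially many samples. Later work treats general extractor matrices [4], distinguishing problems [5] and noisy parities [6]. A recent preprint announces an optimal bound for noisy parities [7]. The phenomenon that a learner may have to store its samples comes from this literature. To our knowledge, these results determine the memory at best up to constant factors, and they do not address relabelings of a small automaton.

### 4.3 Pseudorandomness and Coding

The expansion in Lemma A.4 is that of Forbes and Kelley [8], who developed the "bounded independence plus noise" method of Haramaty, Lee and Viola [9]. We replace the noise by a masked extractor, an encoding familiar from bounded-storage cryptography [10]. Extraction from many jointly compressed sources is studied by Guan, Wichs and Zhandry [11]; we handle it with the norm inequality in Lemma A.3. We also use the expanders of Guruswami, Umans and Vadhan [12] in the linear form observed by Cheraghchi [13], the collision argument of the leftover hash lemma [14], and Hayashi's soft-covering calculation [15].

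## 5 Conclusion

Under (1), the worst-case accuracy of a lexinvariant model is set by the number of tokens its memory could hold verbatim, down to the leading constant. Any improvement from compressing the context must therefore use more about the language than the size of its state. We have not determined the trade-off for a fixed vocabulary or for horizons beyond $2^{o(s)}$.

## Appendix A. Proof of the Memory Bound

**Theorem A.1** (Theorem 2.1). *Under (1), $\mathcal E_{\rm KL}\sim H/W$ and $\mathcal E_1\sim\sqrt{2H/W}$. The model of Section 2.2 attains both upper bounds.*

*Proof.* We give the main argument first and prove its lemmas afterward. Pinsker's and Jensen's inequalities give $\mathrm{Err}_1\le\sqrt{2\,\mathrm{Err}_{\rm KL}}$. It therefore suffices to bound $\mathcal E_{\rm KL}$ above and $\mathcal E_1$ below.

**Upper bound.** Let $p_\tau$ be the language started in state $\tau$. In each window, predict with the uniform mixture of the laws $p_\tau(\pi^{-1}\,\cdot\,)$ over all $(\tau,\pi)$. Predict uniformly after a prefix of probability zero. This model is lexinvariant and stores at most $W$ tokens. Given the text before a window, the mixture is at least $e^{-H}$ times the true law of that window. By the chain rule, the window contributes at most $H$ to the summed KL error. Hence $\mathcal E_{\rm KL}\le\lceil T/W\rceil H/T\sim H/W$.

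**Parameters.** Fix $\delta\in(0,1/10)$. From now on $d$ is sufficiently large. Implicit constants may depend on $\delta$, but never on the model.

Let $c$ be the largest integer with $2^{c+1}\le d/\ln d$. Split $\mathcal V=\mathcal V_1\sqcup\mathcal V_2$, where $\mathcal V_2$ is identified with $\{0,1\}^c\times\{\pm1\}$. A token of $\mathcal V_2$ thus has $c$ *data bits* and a *sign*. Put $d_1=|\mathcal V_1|$ and
$$b=\lceil\sqrt{s\log T}\rceil,\qquad M=2^b,\qquad s'=s-20b,\qquad n=\log d_1!+s',$$
$$k=\lfloor(1-4\delta)n/b\rfloor,\qquad \ell=\Big\lceil\frac{W}{(1-3\delta)k}\Big\rceil,\qquad m=c\ell,\qquad \varepsilon^2=\frac{2b\ln2}{\ell},$$
$$\kappa=\lceil(6/\delta)\log T\rceil,\qquad\gamma=2^{-\kappa},\qquad Q=2^{4\kappa},\qquad \mathcal Z=\mathbb F_Q\times\{0,1\}^b.$$
Let $g$ be the least power of two that is at least $\omega S/n$, where $\omega=\min\{d,\sqrt{T/W}\}$.

We have $c\sim\log d$ and $\ln d_1!\sim\ln d!$. Conditions (1) then give
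$$n\ln2\sim H,\qquad \kappa=o(b),\qquad b=o(s),\qquad b=o(\ell),\qquad k\to\infty,\qquad \ell=o(W).\tag{2}$$
Here $b=o(\ell)$ follows from $\ell/b\ge W/n$. Since $S+b\sim cW$ and $km\ge cW/(1-3\delta)$,
$$S+b\le(1-2\delta)km.\tag{3}$$
The definitions also give
$$\varepsilon^2\sim(1-3\delta)(1-4\delta)\,2H/W\to0,\tag{4}$$
$$S/g=o(n),\qquad gs'/c=O(\omega W)=o(T),\qquad g\le\min\{T,\,4d\sqrt{d!}\}.\tag{5}$$

**The language.** The language has a register $u\in\{0,1\}^{s'}$, initially zero.

A *header* starts with $\lceil6b/c\rceil$ independent uniform tokens of $\mathcal V_2$, whose first $6b$ data bits encode $\zeta,\zeta'\in\mathbb F_{2^{3b}}$. It continues with $h=\lceil2b/\delta\rceil$ independent uniform tokens of $\mathcal V_1$. Concatenate fixed-length binary codes of these $h$ tokens with $u$. Read the result as the coefficients of a polynomial $P$ over $\mathbb F_2$, whose degree is at most $T^2$. The header's *share* is the element of $\mathcal Z$ given by the first $b+4\kappa$ bits of $\zeta'P(\zeta)$.

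The *preamble* starts with a header. The first $\log g$ bits of its share define a pointer $J\in[g]$. Uniform tokens of $\mathcal V_2$ follow, whose data bits spell out $U_1,\dots,U_g\in\{0,1\}^{s'}$. The language copies $U_J$ into $u$, which never changes again.

Then come *blocks* $r=1,\dots,R$, as many as fit in $T$ tokens. Any remaining tokens are uniform. Block $r$ has a header with share $z_r=(e_r,w_r)$, followed by a *body* of $\ell$ tokens of $\mathcal V_2$.

- The data bits of the body form a uniform string $y_r\in\{0,1\}^m$.
- Its signs are drawn independently, the $j$-th with mean $\varepsilon\,C(\lambda_{r-1})_j$.
- Its label is $\lambda_r=w_r\oplus\mathrm{Ext}(y_r,e_r)$, with $\lambda_0=0$.

The extractor $\mathrm{Ext}$ comes from Lemma A.2, and the code $C:\{0,1\}^b\to\{\pm1\}^\ell$ from Lemma A.7.

Besides $u$, the state holds the following.

| Contents | Bits, at most |
|---|---|
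| Clock and pointer | $2b$ |
| $\zeta$, $\zeta'$ and a running evaluation of $P$ | $9b$ |
| Current share | $2b$ |
| Previous label | $b$ |
| Extractor workspace | $3b$ |

So the language has at most $s$ bits of state. By (2) and (5), the bodies of blocks $2,\dots,R$ occupy a $1-o(1)$ fraction of the text.

**Hiding the key.** Let $\pi$ be a uniform permutation of $\mathcal V_1$ that fixes $\mathcal V_2$ pointwise, and let $\pi p$ be the relabeled language. Every lexinvariant model satisfies
$$\mathrm{Err}_1(p,q)=\mathbb E_\pi\mathrm{Err}_1(\pi p,q).\tag{6}$$
We will show that every $S$-bit model, lexinvariant or not, satisfies
$$\mathbb E_\pi\mathrm{Err}_1(\pi p,q)\ge(1-o(1))\,\varepsilon.\tag{7}$$
By conditioning on its seed, we may assume that the model is deterministic.

Let $\eta_0,\dots,\eta_R$ be the headers as the model sees them, and let $\theta=(\pi,U_J)$. From now on, $v_0$ denotes the memory after the preamble and $v_r$ the memory after block $r$. Relabeling preserves the uniform law of a header. Hence $\eta_1,\dots,\eta_R$ are independent uniform headers, independent of $(\theta,\eta_0,v_0)$. Once $\eta_r$ is fixed, its share is a function $z_r(\theta)$ of the secret.

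**From error to correlation.** Consider position $j$ in the body of block $r+1$. Give the tokens of $\mathcal V_1$ sign zero. Let $\hat C_j$ be the mean sign under the model's prediction, divided by $\varepsilon$ and clipped to $[-1,1]$. Testing the two distributions against the sign function shows that the $L_1$ error at this position is at least
$$\varepsilon|C(\lambda_r)_j-\hat C_j|=\varepsilon\big(1-C(\lambda_r)_j\hat C_j\big).$$

With the headers fixed, the law of block $r+1$ depends only on $\lambda_r$. Define $G_r(v,\lambda)\in[-1,1]$ as the expectation of $\ell^{-1}\sum_jC(\lambda)_j\hat C_j$ when the model starts this block with memory $v$ and the signs are drawn using $\lambda$. To prove (7), it suffices to show that
$$\mathbb E\,G_r(v_r,\lambda_r)\le o(1)\quad\text{uniformly for }1\le r<R.\tag{8}$$
The data bits of the block are independent of its signs and of $\lambda$. Lemma A.7 therefore gives, uniformly in $v$,
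$$M^{-1}\sum_\lambda G_r(v,\lambda)\le o(1).\tag{9}$$

**The labels look uniform.** Condition on $(\eta_0,v_0)$. By Lemma A.6, we may replace the conditional law of $\theta$ by one whose atoms are at most $\beta=2^{1-(1-\delta)n}$. Since $|G_r|\le1$, this changes the left side of (8) by $o(1)$.

Now fix the other headers. The pair $(v_r,\lambda_r)$ is the state of a randomized streaming algorithm that reads the samples $a_i=(y_i,\lambda_i)$. On reading $a_i$, the algorithm draws signs using the stored $\lambda_{i-1}$, runs the model on block $i$, and stores $(v_i,\lambda_i)$. It keeps $S+b$ bits between samples.

If the samples were independent and uniform, then $\lambda_r$ would be uniform and independent of $v_r$, and (9) would apply. By (3) and Lemma A.4, using the true samples changes the expectation of $G_r$ by at most
$$\xi+(1+\xi)(20/T)^{k/2},$$
where $\xi$ measures the dependence among the shares. Lemma A.5 shows that $\xi$ has mean $O(1/T)$ over the headers. This proves (8), and hence (7).

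Finally, (4), (6) and (7) give $\mathcal E_1\ge(1-4\delta-o(1))\sqrt{2H/W}$. Since $\delta$ was arbitrary, the theorem follows. ∎

The lemmas below use the parameters of this proof. Put $K=M/\gamma^2$.

**Lemma A.2 (a streaming extractor).** *There is a map $\mathrm{Ext}:\{0,1\}^m\times\mathbb F_Q\to\{0,1\}^b$ with two properties.*

1. *If $y$ is uniform on a set of size at least $K$, and $e$ is independent and uniform, then $(e,\mathrm{Ext}(y,e))$ is within $L_1$ distance $4\gamma$ of uniform.*
2. *Given $e$ and a clock, $\mathrm{Ext}(y,e)$ can be computed in one pass over $y$ with $3b$ bits of state.*

*Proof.* We use Theorem 3.3 of [12], which states the following. Fix an irreducible polynomial $P_0$ of degree $m$ over $\mathbb F_Q$ and positive integers $\rho,j$. For a polynomial $f$ of degree less than $m$, put $f_i=f^{\rho^i}\bmod P_0$ and
$$\Gamma(f,e)=(e,f_0(e),\dots,f_{j-1}(e)).$$
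Then every set $A$ of at most $\rho^j$ such polynomials satisfies
$$|\Gamma(A\times\mathbb F_Q)|\ge\big(Q-(m-1)(\rho-1)j\big)|A|.$$

Take $\rho=2^{2\kappa}$ and $j=\lceil\log K/\log\rho\rceil$, and read $y$ as a coefficient vector. Since $mj\le T^3\le1/\gamma$, every set $A$ of size $K$ has $|\Gamma(A\times\mathbb F_Q)|\ge(1-\gamma)QK$.

As $\rho$ is a power of two, each $f_i(e)$ is $\mathbb F_2$-linear in $y$. These values can therefore be accumulated in $j\log Q\le2\log K+4\kappa\le3b$ bits. So property 2 holds for $\mathrm{Ext}=F\circ\Gamma$, whatever the table $F$.

Choose the entries of $F$ independently and uniformly from $\{0,1\}^b$. Fix $A$ of size $K$ and a test $\mathcal T\subseteq\mathbb F_Q\times\{0,1\}^b$ with sections $\mathcal T_e$. Consider
$$\sum_{y\in A,\;e}\big(\mathbf 1[\mathrm{Ext}(y,e)\in\mathcal T_e]-|\mathcal T_e|/M\big).$$
Keep one term for each distinct value of $\Gamma$. The discarded terms total at most $\gamma QK$. The kept terms are independent and centered, and each ranges over an interval of length one. By Hoeffding's inequality, their sum exceeds $\gamma QK$ with probability at most $\exp(-2\gamma^2QK)$.

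There are at most $2^{mK+QM}\le2^{2\gamma^2QK}$ pairs $(A,\mathcal T)$. So some $F$ gives total variation distance at most $2\gamma$ for every $A$ of size $K$. The uniform law on a larger set is a mixture of such laws. ∎

Let $\mathcal A=\{0,1\}^m\times\{0,1\}^b$. For $a=(y,\lambda)\in\mathcal A$ and $z=(e,w)\in\mathcal Z$, define
$$L_z(a)=M\cdot\mathbf 1[\lambda=w\oplus\mathrm{Ext}(y,e)],\qquad D_z(a)=L_z(a)-1.$$
Then $L_z$ is the density of a sample with share $z$, relative to the uniform law. It has mean one over $a$ for each $z$, and mean one over $z$ for each $a$.

For $\nu:\mathcal A\to\mathbb R$, put $(D\nu)(z)=\sum_a\nu(a)D_z(a)$. Norms on powers of $\mathcal A$ use counting measure, and norms on powers of $\mathcal Z$ use uniform probability. Set $\alpha=\kappa/(2(m+b))\le1/2$, so that $|\mathcal A|^\alpha=\gamma^{-1/2}$. Write $\|\cdot\|_*$ for the norm with exponent $1/(1-\alpha)$.

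**Lemma A.3 (a norm inequality).** *Every $\nu:\mathcal A^k\to\mathbb R$ satisfies*
$$\|D^{\otimes k}\nu\|_*\le(10\cdot2^{\alpha\delta m})^k\,\|\nu\|_*.$$

*Proof.* Both sides use the same exponent. So it suffices to treat one coordinate, then apply that bound to each coordinate in turn and interchange sums.

For any $\nu:\mathcal A\to\mathbb R$, we have $\|D\nu\|_1\le2\|\nu\|_1$ and $\|D\nu\|_\infty\le M\|\nu\|_1$. Split a set $A\subseteq\mathcal A$ according to $\lambda$. Apply Lemma A.2 to the parts of size at least $K$, and the first bound to the others. This gives
$$\|D\mathbf 1_A\|_1\le4\gamma|A|+2KM.$$
Integrating over the level sets of the positive and negative parts of $\nu$ yields
$$\|D\nu\|_1\le4\gamma\|\nu\|_1+4KM\|\nu\|_\infty.\tag{10}$$

Write $\nu=\nu'+\nu''$, where $\nu'$ keeps the $K_1=KM/\gamma$ entries of largest absolute value. Then $\|\nu''\|_\infty\le\|\nu\|_1/K_1$, so (10) gives $\|D\nu''\|_1\le8\gamma\|\nu\|_1$. Now use $\|f\|_*\le\|f\|_1^{1-\alpha}\|f\|_\infty^\alpha$ and Hölder's inequality $\|\nu\|_1\le|\operatorname{supp}\nu|^\alpha\|\nu\|_*$:
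$$\|D\nu''\|_*\le8\gamma^{1/2}M^\alpha|\mathcal A|^\alpha\|\nu\|_*=8M^\alpha\|\nu\|_*,$$
$$\|D\nu'\|_*\le2(MK_1)^\alpha\|\nu\|_*.$$
Finally, $MK_1=2^{3b+3\kappa}\le2^{\delta m}$ by (2). ∎

Fix the headers and a law for $\theta$. For $I\subseteq[R]$ and $z\in\mathcal Z^I$, define
$$\psi_I(z)=\mathbb E_\theta\prod_{i\in I}\big(|\mathcal Z|\,\mathbf 1[z_i(\theta)=z_i]-1\big),\qquad\qquad\xi=\sum_{1\le|I|\le k}\|\psi_I\|_2.$$
Write $\mathbb E_0$ and $\Pr_0$ for independent uniform samples. Write $\mathbb E_1$ for samples with density $\mathbb E_\theta\prod_iL_{z_i(\theta)}(a_i)$.

**Lemma A.4 (indistinguishability).** *Suppose a randomized algorithm reads $a_1,\dots,a_r$ once, where $r\le R$, and keeps at most $(1-2\delta)km$ bits between samples. Let $f\in[-1,1]$ be a function of its final state. Then*
$$|\mathbb E_1f-\mathbb E_0f|\le\xi+(1+\xi)(20/T)^{k/2}.$$

*Proof.* Fix the algorithm's coins. Abbreviate $L_i=L_{z_i(\theta)}(a_i)$ and $D_I=\prod_{i\in I}(L_i-1)$. Expand $\prod_iL_i=\sum_{I\subseteq[r]}D_I$, and group the sets of size at least $k$ by their $k$ smallest elements:
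$$\prod_iL_i=1+\sum_{1\le|I|<k}D_I+\sum_{|I|=k}D_I\prod_{i>\max I}L_i.\tag{11}$$
Multiply by $f$ and apply $\mathbb E_\theta\mathbb E_0$.

*Small sets.* Since $L_z(a)$ has mean one over $z$,
$$\mathbb E_\theta D_I=\mathbb E_z\Big[\psi_I(z)\prod_{i\in I}L_{z_i}(a_i)\Big],$$
where $z$ is uniform. Hence $\mathbb E_0|\mathbb E_\theta D_I|\le\|\psi_I\|_1\le\|\psi_I\|_2$. The first sum in (11) contributes at most $\xi$.

*Sets of size $k$.* Fix $I$, and let $V$ be the state after sample $\max I$. Fix $\theta$ and condition on the samples up to that time. The conditional expectation of $f\prod_{i>\max I}L_i$ lies in $[-1,1]$ and depends on those samples only through $V$. So the contribution of $I$ is at most $\mathbb E_\theta\Phi(z_I(\theta))$ in absolute value, where
$$\Phi=\sum_v|D^{\otimes k}\nu_v|,\qquad\nu_v(a)=\Pr\nolimits_0[V=v,\ a_I=a].$$
We have $\Phi\le2^k$, because $\mathbb E_0|D_z|\le2$.

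Since $\nu_v\le|\mathcal A|^{-k}$, we have $\|\nu_v\|_*\le|\mathcal A|^{-\alpha k}\Pr_0[V=v]^{1-\alpha}$. The memory bound and concavity give $\sum_v\Pr_0[V=v]^{1-\alpha}\le2^{\alpha(1-2\delta)km}$. By Lemma A.3,
$$\|\Phi\|_1\le10^k\,2^{\alpha(1-\delta)km}|\mathcal A|^{-\alpha k}\le10^k|\mathcal A|^{-\alpha\delta k}=(10\gamma^{\delta/2})^k\le(10/T^3)^k.$$

The density of $z_I(\theta)$ is $\sum_{I'\subseteq I}\psi_{I'}$, with $\psi_\emptyset=1$. Its $L_2$ norm is at most $1+\xi$. By Cauchy–Schwarz,
$$\mathbb E_\theta\Phi(z_I(\theta))\le(1+\xi)\big(2^k\|\Phi\|_1\big)^{1/2}\le(1+\xi)(20/T^3)^{k/2}.$$
Summing over the at most $T^k$ choices of $I$ completes the proof. ∎

**Lemma A.5 (the shares).**

1. *If $\theta$ has any fixed law with atoms at most $\beta=2^{1-(1-\delta)n}$, then $\mathbb E\,\xi=O(1/T)$ over independent uniform headers.*
2. *Given $\eta_0$, the pointer $J$ is within total variation distance $o(1)$ of uniform, on average over $\eta_0$.*

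*Proof.* Call $(\pi,u)$ and $(\pi',u')$ *close* if $u=u'$ and the maps $\pi^{-1},\pi'^{-1}$ differ on at most $\delta d_1$ tokens. Each secret is close to at most $B=2^dd^{\delta d}$ secrets.

Let $P,P'$ be the polynomials that two secrets $\theta,\theta'$ assign to the same observed header. If the secrets are not close, then $P=P'$ with probability at most $(1-\delta)^h$. Distinct polynomials agree at no more than $T^2$ points. So for such pairs,
$$\Pr[P(\zeta)=P'(\zeta)]\le(1-\delta)^h+T^22^{-3b}\le2^{-2b}\le T^{-4}/|\mathcal Z|.\tag{12}$$
When $P(\zeta)\ne P'(\zeta)$, multiplication by $\zeta'$ makes the difference of the two shares uniform. Thus every pair satisfies
$$\mathbb E_{\eta_i}\big[|\mathcal Z|\,\mathbf 1[z_i(\theta)=z_i(\theta')]-1\big]=(|\mathcal Z|-1)\Pr[P(\zeta)=P'(\zeta)].$$

Expanding the square, with $\theta'$ an independent copy of $\theta$, gives
$$\|\psi_I\|_2^2=\mathbb E_{\theta,\theta'}\prod_{i\in I}\big(|\mathcal Z|\,\mathbf 1[z_i(\theta)=z_i(\theta')]-1\big).$$
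The headers are independent, and the pair is close with probability at most $\beta B$. By (12),
$$\mathbb E\|\psi_I\|_2^2\le\beta B|\mathcal Z|^{|I|}+T^{-4|I|}.\tag{13}$$

We have $\log B\le(\delta+o(1))n$, $\;k\log|\mathcal Z|\le(1-4\delta+o(1))n$, and $k\log T=o(n)$. Therefore $\beta B|\mathcal Z|^k\le2^{-\delta n}\le T^{-4k}$. It follows that $\mathbb E\|\psi_I\|_2\le\sqrt2\,T^{-2|I|}$ for $1\le|I|\le k$, and
$$\mathbb E\,\xi\le\sqrt2\big((1+T^{-2})^R-1\big)=O(1/T).$$

For the pointer, repeat the derivation of (13) with one header, the secret $(\pi,0)$, and the share truncated to $\log g$ bits. The atoms are now $1/d_1!$. By (5), the mean squared $L_2$ distance between the pointer's density and $1$ is at most
$$gB/d_1!+T^{-4}\le(d!)^{-1/2+\delta+o(1)}+T^{-4}=o(1).$$
The second claim follows by Cauchy–Schwarz. ∎

**Lemma A.6 (the preamble).** *The conditional law of $\theta$ given $(\eta_0,v_0)$ is within expected total variation distance $o(1)$ of a law with atoms at most $2^{1-(1-\delta)n}$.*

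*Proof.* The observed preamble is independent of $\pi$. Fix $\eta_0$. Then $J$ is a function of $\pi$, and $\pi$ is independent of $(U_1,\dots,U_g,v_0)$.

Let $\iota_i$ be $\log\big(2^{s'}\Pr[U_i=u\mid v_0]\big)$ evaluated at $u=U_i$. Its mean is the mutual information $I(U_i;v_0)$ in bits. The $U_i$ are independent, so $\sum_iI(U_i;v_0)\le S$. The negative part of $\iota_i$ has mean at most one, since $x\log(1/x)\le1$ on $[0,1]$. Markov's inequality and (5) give
$$\frac1g\sum_i\Pr[\iota_i>\delta n]\le\frac{S/g+1}{\delta n}=o(1).$$
Averaging over $\eta_0$ and using Lemma A.5(2), we get $\Pr[\iota_J>\delta n]=o(1)$.

The conditional probability of the realized secret is $2^{-n+\iota_J}$. So the atoms larger than $2^{-(1-\delta)n}$ have expected total mass $o(1)$. Remove them and spread their mass uniformly over all $2^n$ secrets. ∎

**Lemma A.7 (the code).** *There is a map $C:\{0,1\}^b\to\{\pm1\}^\ell$ with the following property. Let $\lambda$ be uniform. Given $\lambda$, let $\sigma_1,\dots,\sigma_\ell$ be independent signs with means $\varepsilon C(\lambda)_j$. Then, uniformly over all functions $\hat C_j(\sigma_{<j})\in[-1,1]$,*
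$$\frac1\ell\sum_j\mathbb E\big[C(\lambda)_j\hat C_j\big]\le o(1).$$

*Proof.* Let $\Lambda_\lambda(\sigma)=\prod_j(1+\varepsilon C(\lambda)_j\sigma_j)$. The divergence of the law of $\sigma$ from uniform is
$$\mathcal K(C)=\mathbb E\ln\Big(M^{-1}\sum_{\lambda'}\Lambda_{\lambda'}(\sigma)\Big).$$
Choose the entries of $C$ independently and uniformly. Given the true codeword and $\sigma$, every other $\Lambda_{\lambda'}(\sigma)$ has mean one. By Jensen's inequality,
$$\mathbb E_C\,\mathcal K(C)\le\mathbb E\ln(1+\Lambda_\lambda/M)\le\ln2+\mathbb E(\ln\Lambda_\lambda-\ln M)_+.$$
The variable $\ln\Lambda_\lambda$ is a sum of $\ell$ independent terms, each with mean $\varepsilon^2/2+O(\varepsilon^4)$ and variance $O(\varepsilon^2)$. Also $\ell\varepsilon^2/2=\ln M$. The right side is therefore $O(1+b\varepsilon^2+\sqrt b)=o(b)$. Fix a code with $\mathcal K(C)=o(b)$.

Put $\mu_j=\mathbb E[C(\lambda)_j\mid\sigma_{<j}]$, so that $\mathbb E[\sigma_j\mid\sigma_{<j}]=\varepsilon\mu_j$. The chain rule and Pinsker's inequality give
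$$\mathcal K(C)\ge\frac{\varepsilon^2}2\sum_j\mathbb E\mu_j^2=b\ln2\cdot\frac1\ell\sum_j\mathbb E\mu_j^2.$$
Hence $\ell^{-1}\sum_j\mathbb E\mu_j^2=o(1)$. Since $\mathbb E[C(\lambda)_j\hat C_j]\le\mathbb E|\mu_j|$, Cauchy–Schwarz completes the proof. ∎
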